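# Sharp Jitter Bounds for Perturbed Integer Sampling in Two Classes of Shift-Invariant Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ericsson and Grip studied shift-invariant spaces whose generator has Fourier transform $\widehat\varphi=\chi_{[-\pi,\pi]}*g$. They gave a sufficient condition on $\varepsilon$ for stable reconstruction from samples $f(k+\varepsilon_k)$ with $\sup_k|\varepsilon_k|\le\varepsilon$. We prove that if $g$ is a probability measure without atoms on $[-\pi,\pi]$, then every $\varepsilon<1/2$ gives a Riesz basis of reproducing kernels. This bound is best possible, and it is twice Kadec's constant for the Dirac measure. The result covers all Riesz generators whose Fourier transform is continuous, nonnegative, supported in $[-2\pi,2\pi]$ and monotone on each side of the origin, such as raised cosine pulses and Meyer scaling functions with monotone roll-off. It is the extreme case of an explicit criterion that allows adding to the positive measure any atomless complex measure of smaller total variation. By a second method we obtain the exact bound $1/2$ for a class of exponentially damped sinc functions, including $\operatorname{sinc}(x)a^{|x|}$ for all $0<a<1$.

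*Keywords:* shift-invariant space, irregular sampling, jitter, Kadec's theorem, reproducing kernel, Meyer wavelet, Muckenhoupt weight

## 1. Introduction

Let $V\subset L_2(\mathbb R)$ have a Riesz basis consisting of the integer translates of one function $\varphi$, and suppose that every $f\in V$ can be stably recovered from its values at the integers. How far may the sampling points be moved, independently of each other, before this property is lost? For $\varphi=\operatorname{sinc}$ the answer is $1/4$, by Kadec's theorem [13]. For continuous, integrable, totally positive generators and suitably centred samples, it was recently shown to be $1/2$ [7]. For most other generators only lower estimates are known.

Our starting point is the paper [9] by Ericsson and Grip. They showed that many spaces have a generator with $\widehat\varphi=\chi_{[-\pi,\pi]}*g$, and their main theorem derives a lower estimate from $g$. They applied it to Meyer scaling functions, to products of two sinc functions and to $\operatorname{sinc}(x)a^{|x|}$, among others.

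Here we determine the exact constant for two classes of spaces. In Section 3.1 we show that it is $1/2$ whenever $g$ is nonnegative, has no atoms and is supported in an interval of length $2\pi$. We also give an explicit bound when such a measure is the dominating part of an atomless $g$. No decay of the inverse Fourier transform of $g$ is needed. In Section 3.2 we obtain the constant $1/2$ for exponentially damped sinc functions. Section 4 contains applications, together with examples showing that none of the three assumptions on $g$ can be dropped.

### Notation

We use $\widehat f(\xi)=\int f(x)e^{-i\xi x}\,dx$ and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. The total variation of a measure $g$ is $\|g\|$. For functions, sequences and operators, $\|\cdot\|$ refers to $L_2$ or $l_2$. A *weight* is a sequence $w$ bounded above and below by positive numbers. We write $\langle a,b\rangle_w=\sum_kw_ka_k\overline{b_k}$, and $\|\cdot\|_w$ for the associated vector and operator norms. The Muckenhoupt constant of $w$ is

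$$[w]=\sup_I\ \frac1{|I|^2}\sum_{k\in I}w_k\sum_{k\in I}w_k^{-1},$$

where $I$ runs over the finite intervals of integers. The concentric interval with $3|I|$ elements is $3I$. The constants implied by $\lesssim$ and $\asymp$ depend only on the jitter bound $\varepsilon<1/2$.

## 2. Preliminaries

Let $\varphi$ be continuous, with

$$\sup_x\sum_j|\varphi(x-j)|^2<\infty,\qquad 0<C_1\le\sum_n|\widehat\varphi(\xi+2\pi n)|^2\le C_2<\infty\quad\text{a.e.}\tag{1}$$

Then $c\mapsto\sum_jc_j\varphi(\cdot-j)$ is an isomorphism from $l_2$ onto a space $V$ of continuous functions. This space has reproducing kernels $q_x$, so that $f(x)=\langle f,q_x\rangle$.

An *$\varepsilon$-perturbation* is a real sequence $X=(x_k)$ with $x_k=k+\varepsilon_k$ and $|\varepsilon_k|\le\varepsilon$. The kernels $(q_{x_k})$ form a Riesz basis for $V$ exactly when

$$(\Phi^Xc)_k=\sum_j\varphi(x_k-j)c_j$$

defines a bounded invertible operator on $l_2$. In that case $f=\sum_kf(x_k)\widetilde{q_{x_k}}$ for all $f\in V$, where $(\widetilde{q_{x_k}})$ is the dual basis.

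We call $\varepsilon$ *admissible* if this holds for every $\varepsilon$-perturbation. The *jitter constant* $\varepsilon_*(V)$ is the supremum of the admissible numbers. Since a $\frac12$-perturbation can have $x_0=x_1$, the value $1/2$ is never admissible. Thus $\varepsilon_*(V)\le1/2$.

For a finite complex Borel measure $g$, put

$$\varphi_g(x)=\operatorname{sinc}(x)\int e^{i\nu x}\,dg(\nu),\qquad\text{so that}\qquad\widehat{\varphi_g}(\xi)=g([\xi-\pi,\xi+\pi]).\tag{2}$$

We write $\Phi_g^X$ for the corresponding operator. If $g$ has no atoms and $g(\mathbb R)=1$, then $\varphi_g$ satisfies (1). Indeed, $|\varphi_g|\le\|g\|\,|\operatorname{sinc}|$, and the series of continuous functions $\sum_n\widehat{\varphi_g}(\xi+2\pi n)$ converges to $1$, with its absolute series converging uniformly on $[0,2\pi]$. Hence the sum of squares in (1) is continuous and positive. We denote the generated space by $V_g$.

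### 2.1. Known jitter bounds

The general estimates in [4, 8, 9, 14] compare $\Phi^X$ with an operator that is easy to invert. The main theorem of [9] assumes that $g\in L_1$ and that its inverse Fourier transform $\check g$ decays like a negative power. It then shows that $\varepsilon$ is admissible if

$$\sup_{|\alpha|\le\varepsilon}\left|\frac{\alpha}{\check g(\alpha)}\right|\bigl(\|\mathrm A\|+B(\varepsilon)\bigr)<1.\tag{3}$$

Here $\mathrm A$ is a convolution matrix, and $B(\varepsilon)\ge0$ is a Schur estimate of a remainder.

The exact constant $1/2$ was found for the Gaussian by Baranov, Belov and Gröchenig [3], and for hyperbolic secant type functions by Baranov and Belov [2]. De Dios Pont, Gröchenig, Liehr, Shafkulovska and Taylor [7] obtained it for all continuous, integrable, totally positive functions. Such functions are nonnegative and decay exponentially, so these results do not apply to any bandlimited space. For the Meyer space, Antony Selvan and Radha [1] proved stable sampling when the maximal gap is less than $1$. That condition forces a density greater than $1$ and so excludes all bounded perturbations of the integers.

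### 2.2. Estimates for the coefficient operator

We use two published results.

**(A)** The discrete Hilbert transform $c\mapsto\bigl(\sum_{j\ne k}c_j/(k-j)\bigr)_k$ and the discrete Hardy–Littlewood maximal operator are bounded in the norm $\|\cdot\|_w$. Their bounds depend only on an upper bound for $[w]$ [12, 17].

**(B)** Suppose that $|T_{kj}|\le C(1+|k-j|)^{-s}$ for some $s>1$. If $T$ is invertible on $l_p$ for one $p\in[1,\infty]$, then it is invertible for all such $p$. See [18], or [7, Theorem 3.1] for this formulation.

We also use the method of continuity. A related deformation argument, based on the Fredholm index, appears in [7].

**(C)** Let $T_\lambda$, $0\le\lambda\le1$, be a norm continuous family of operators on a Banach space. If $T_0=I$ and $\|T_\lambda c\|\ge\delta\|c\|$ for some $\delta>0$ and all $\lambda,c$, then every $T_\lambda$ is invertible. This holds because every operator at distance less than $\delta$ from an invertible $T_\lambda$ is invertible.

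**Lemma 1.** *Let $g$ be a finite complex measure and $X$ a $\frac12$-perturbation.*

*(i) If $[w]\le Q$, then $\|\Phi_g^X\|_w\le C(Q)\|g\|$.*

*(ii) If $\operatorname{supp}g\subseteq[-M,M]$, then $\|\Phi_g^X\|\le C(M)\|\widehat{\varphi_g}\|_\infty$.*

*(iii) The operator $\Phi_g^X$ on $l_2$ depends norm continuously on $(\varepsilon_k)\in l_\infty$.*

*Proof.* (i) The entries of $\Phi_g^X$ are $\int e^{i\nu x_k}\operatorname{sinc}(x_k-j)e^{-i\nu j}\,dg(\nu)$, so it suffices to consider the Dirac measure at $0$. For $j\ne k$,

$$\operatorname{sinc}(x_k-j)=\frac{(-1)^{k-j}\sin\pi\varepsilon_k}{\pi(k-j)}+O(|k-j|^{-2}).$$

The first term is the Hilbert transform multiplied by bounded diagonal matrices. The remainder and the diagonal are dominated by the maximal operator. Now apply (A).

(ii) For $f=\sum_jc_j\varphi_g(\cdot-j)$, Plancherel's formula gives $\|f\|+\|f'\|\le C(M)\|\widehat{\varphi_g}\|_\infty\|c\|$. Moreover, $\sum_k|f(x_k)|^2\le2(\|f\|^2+\|f'\|^2)$.

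(iii) For compactly supported $g$, use $\sum_k|f(x_k)-f(x_k')|^2\le\sup_k|x_k-x_k'|\,\|f'\|^2$. The general case follows by truncating $g$ and using (i) with $w=1$. ∎

## 3. Main results

In each of the following two subsections we state the results first and give the proofs afterwards.

### 3.1. The sampling theorem

**Theorem 1.** *Let $g=g_0+g_1$ with $g(\mathbb R)=1$, where $g_0$ and $g_1$ are finite measures without atoms. Assume that $g_0$ is nonnegative and supported in an interval of length $2\pi$; the measure $g_1$ may be complex and have any support. If $0\le\varepsilon<1/2$ and*

$$\sin\pi\varepsilon<\frac{\|g_0\|-\|g_1\|}{\|g_0\|+\|g_1\|},\tag{4}$$

*then $(q_{x_k})$ is a Riesz basis for $V_g$ for every $\varepsilon$-perturbation $X$. The Riesz bounds can be chosen independent of $X$.*

*In particular, $\varepsilon_*(V_g)=1/2$ for every probability measure $g$ without atoms on $[-\pi,\pi]$.*

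The last statement can be checked directly on a given generator.

**Corollary 1.** *Let the integer translates of $\phi$ be a Riesz basis for $V$. Suppose that $\widehat\phi$ is continuous, nonnegative, supported in $[-2\pi,2\pi]$, nondecreasing on $[-2\pi,0]$ and nonincreasing on $[0,2\pi]$. Then $\varepsilon_*(V)=1/2$.*

The proof rests on the following observation. By (2), $\Phi_g^X$ is an average of the sampling operators of the Paley–Wiener spaces with spectra $[\nu-\pi,\nu+\pi]$. When $\varepsilon\ge1/4$, none of these need be invertible on $l_2$. For finite perturbations, however, a single weight and a single test function make the real parts of all their forms positive for $|\nu|\le\pi$, and positivity survives averaging. The absence of atoms then lets us truncate the weight and return to $l_2$.

Weights built from a generating function, and their Muckenhoupt property, are familiar from the theory of complete interpolating sequences; see Lyubarskii and Seip [15]. Identity (6) below is of de Branges type [6], the estimate of the cross terms in Lemma 4 is that of Helson and Szegő [11], and the localization follows Sjöstrand's commutator technique [19].

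Fix $\varepsilon<1/2$. For an $\varepsilon$-perturbation $X$ and a set $J\subseteq\mathbb Z$, put

$$H_J(k)=\sum_{l\in J\setminus\{k\}}\frac{\varepsilon_l}{k-l}.$$

We call $X$ *finite* if only finitely many $\varepsilon_l$ are nonzero. In that case define

$$G(z)=\frac{\sin\pi z}{\pi}\prod_l\frac{z-x_l}{z-l},\qquad\omega_k=\frac1{|G'(x_k)|},\qquad\omega_k'=\frac1{|G(k+\frac12)|}.$$

The function $G$ is entire. Its zeros are the points $x_k$, which are simple and interlace with the half-integers. Hence $G'(x_k)$ and $G(k+\frac12)$ both have sign $(-1)^k$.

**Lemma 2.** *Let $X$ be a finite $\varepsilon$-perturbation.*

*(i) We have $\omega_k\asymp\omega_k'\asymp e^{H_{\mathbb Z}(k)}$.*

*(ii) Let $F$ be entire with $|F(z)|\le C(1+|z|)^{-2}e^{\alpha|\operatorname{Im}z|}$. Then*

$$\sum_k(-1)^k\omega_kF(x_k)=0\qquad\text{if }\alpha=\pi,\tag{5}$$

$$\sum_k\frac{\omega_kF(x_k)}{\cos\pi\varepsilon_k}=\frac1\pi\sum_k\omega_k'F(k+\tfrac12)\qquad\text{if }\alpha=2\pi.\tag{6}$$

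*(iii) If $\varepsilon_l=0$ outside a finite interval $J$, then $\sum_{k\in J}\omega_k\lesssim|J|$.*

*Proof.* (i) For real $x$ with $|x-k|\le1/2$,

$$\left|\frac{G(x)}{x-x_k}\right|=\operatorname{sinc}(x-k)\prod_{l\ne k}\left(1-\frac{\varepsilon_l}{x-l}\right).$$

Since $|\varepsilon_l/(x-l)|\le2\varepsilon<1$, the logarithm of the $l$th factor differs from $-\varepsilon_l/(k-l)$ by $\lesssim|k-l|^{-2}$. Now let $x\to x_k$, and then take $x=k+\frac12$.

(ii) On the circles $|z|=n+\frac14$ with $n$ a large integer, both $|G(z)|$ and $|\cos\pi z|$ are comparable to $e^{\pi|\operatorname{Im}z|}$. The residues of $F/G$ in the first case, and of $F/(G\cos\pi z)$ in the second, therefore sum to zero. This gives (5) and (6).

(iii) Let $n=|J|$, $k_0\in J$ and $z_0=k_0+in$. The residues of

$$\frac{\cos\pi z}{G(z)\bigl((z-k_0)^2+n^2\bigr)}$$

sum to zero for the same reason. Estimating the residues at $z_0$ and $\overline{z_0}$, we obtain

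$$\sum_k\frac{\omega_k\cos\pi\varepsilon_k}{(x_k-k_0)^2+n^2}\le\frac1n\left|\frac{\cos\pi z_0}{G(z_0)}\right|\le\frac{\pi\coth\pi}{n}\left(1-\frac1{2n}\right)^{-n}\le\frac{2\pi\coth\pi}{n}.$$

All terms on the left are positive, and for $k\in J$ the denominator is at most $2n^2$. ∎

For a general $X$ and a finite interval $J$, let $X_J$ be the finite perturbation obtained by setting $\varepsilon_l=0$ outside $J$. Its weight is $\omega^J\asymp e^{H_J}$. We also need the truncated weight

$$w_k^N=\exp\sum_{0<|k-l|\le N}\frac{\varepsilon_l}{k-l}.$$

**Lemma 3.** *For every $\varepsilon$-perturbation and every integer $N\ge1$:*

*(i) $N^{-2\varepsilon}\lesssim w_k^N\lesssim N^{2\varepsilon}$.*

*(ii) If $|I|=N$, then $\omega^{3I}\asymp w^N$ on $I$, and $\omega^{3I}\lesssim N^{2\varepsilon}$ on $\mathbb Z$.*

*(iii) $[w^N]\lesssim1$. If $X$ is finite, then also $[\omega]\lesssim1$.*

*Proof.* The bounds by powers of $N$ follow from $\sum_{m\le n}1/m\le1+\log n$.

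Let $|I|=n\le N$ and $k\in I$. Write $\log w_k^N=\sum_l\varepsilon_lh(k-l)$, where $h(m)=1/m$ for $0<|m|\le N$ and $h(m)=0$ otherwise. The sum over $l\in3I$ differs from $H_{3I}(k)$ by at most $3n/(2N)\le3/2$.

In the sum over $l\notin3I$ we have $|k-l|>n$. Since $h$ is monotone on each open half-line, this sum changes by at most $1/n$ when $k$ moves one step within $I$. It vanishes if $n=N$. Consequently there is a number $\gamma_I>0$ such that

$$w_k^N\asymp\gamma_Ie^{H_{3I}(k)}\quad(k\in I),\qquad\text{with }\gamma_I=1\text{ if }n=N.$$

This proves (ii). Applying Lemma 2(i) and (iii) to the perturbations $\pm\varepsilon_l$ on $3I$ gives

$$\sum_{k\in I}(w_k^N)^{\pm1}\lesssim\gamma_I^{\pm1}|I|.$$

An interval with $|I|>N$ is covered by at most $2|I|/N$ intervals of length $N$, so it satisfies the same estimates with $\gamma_I=1$. Thus $[w^N]\lesssim1$. For finite $X$, let $N\to\infty$ and use Lemma 2(i). ∎

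The next lemma contains the positivity argument. Put

$$\kappa=\left(\frac{1+\sin\pi\varepsilon}{1-\sin\pi\varepsilon}\right)^{1/2},\qquad\beta=\kappa^{-1}\|g_0\|-\kappa\|g_1\|.$$

Condition (4) says precisely that $\beta>0$.

**Lemma 4.** *Let $g=g_0+g_1$ be a sum of finite measures, with $g_0\ge0$ supported in $[-\pi,\pi]$ and $\beta>0$. For every finite $\varepsilon$-perturbation $X$ and every finitely supported $c$,*

$$\beta\|c\|_\omega\lesssim\|\Phi_g^Xc\|_\omega .$$

*Proof.* Let $\widehat c(\xi)=\sum_jc_je^{-ij\xi}$ and

$$f_\nu(z)=\frac1{2\pi}\int_{\nu-\pi}^{\nu+\pi}\widehat c(\xi)e^{iz\xi}\,d\xi=\sum_jc_je^{i\nu(z-j)}\operatorname{sinc}(z-j).$$

Then $(\Phi_g^Xc)_k=\int f_\nu(x_k)\,dg(\nu)$. Our test function is $U=f_\pi$. Write

$$\theta_k=\pi\varepsilon_k,\qquad u_k=U(x_k),\qquad y_k^\nu=e^{i\theta_k}f_\nu(x_k).$$

Let $|\nu|\le\pi$. Split the integral defining $U$ as $U=U_1+U_2$, with frequency intervals $[0,\nu+\pi]$ and $[\nu+\pi,2\pi]$. Since $\widehat c$ is periodic, $f_\nu(z)=U_1(z)+e^{-2\pi iz}U_2(z)$. With $a_k=U_1(x_k)$ and $b_k=U_2(x_k)$, this gives

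$$u_k=a_k+b_k,\qquad y_k^\nu=e^{i\theta_k}a_k+e^{-i\theta_k}b_k.$$

The function $F(z)=e^{i\pi z}U_1(z)\overline{U_2(\bar z)}$ has its frequencies in $[-\pi,\pi]$. One integration by parts in each of $U_1$ and $U_2$ shows that it satisfies the hypothesis of (5). Hence

$$\sum_k\omega_ke^{i\theta_k}a_k\overline{b_k}=0.\tag{7}$$

Put $P=\|a\|_\omega^2+\|b\|_\omega^2$. By (7), the cross terms in $\langle y^\nu,u\rangle_\omega$ vanish, so

$$\operatorname{Re}\langle y^\nu,u\rangle_\omega=\sum_k\omega_k\cos\theta_k\,(|a_k|^2+|b_k|^2)\ge P\cos\pi\varepsilon.$$

Again by (7), the numbers $\|y^\nu\|_\omega^2-P$ and $\|u\|_\omega^2-P$ are equal to

$$2\operatorname{Re}\sum_k\omega_k\bigl(e^{\pm i\theta_k}-\cos\pi\varepsilon\bigr)e^{i\theta_k}a_k\overline{b_k},$$

with the upper and the lower sign, respectively. Since $|e^{\pm i\theta_k}-\cos\pi\varepsilon|\le\sin\pi\varepsilon$, both squared norms lie between $(1-\sin\pi\varepsilon)P$ and $(1+\sin\pi\varepsilon)P$. Therefore

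$$\operatorname{Re}\langle y^\nu,u\rangle_\omega\ge\kappa^{-1}\|u\|_\omega^2,\qquad\|y^\nu\|_\omega\le\kappa\|u\|_\omega.\tag{8}$$

The second inequality holds for all real $\nu$, because $f_{\nu+2\pi}(x)=e^{2\pi ix}f_\nu(x)$. Using the first inequality for $g_0$ and the second for $g_1$, we get

$$\|\Phi_g^Xc\|_\omega\|u\|_\omega\ge\operatorname{Re}\int\langle y^\nu,u\rangle_\omega\,dg(\nu)\ge\beta\|u\|_\omega^2.$$

It remains to show that $\|c\|_\omega\lesssim\|u\|_\omega$. Let $d_k=U(k+\frac12)$. Formula (6) with $F(z)=U(z)\overline{U(\bar z)}$, together with Lemma 2(i), gives $\|d\|_\omega\asymp\|u\|_\omega$. Shannon's formula for $U(\cdot+\frac12)$ shows that $c=\Phi_{\delta_\pi}^Yd$, where $Y=(k-\frac12)_k$ and $\delta_\pi$ is the Dirac measure at $\pi$. Lemmas 1(i) and 3(iii) now give $\|c\|_\omega\lesssim\|d\|_\omega$. ∎

*Proof of Theorem 1.* Translating $g$ multiplies $\Phi_g^X$ on both sides by unitary diagonal matrices. We may therefore assume that $\operatorname{supp}g_0\subseteq[-\pi,\pi]$. All estimates below are uniform over the $\varepsilon$-perturbations $X$.

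*Step 1: smooth measures.* Suppose that $g_0$ and $g_1$ have densities in $C_c^\infty$. The normalization $g(\mathbb R)=1$ is not used in this step. Then $\varphi_g$ is a Schwartz function, so

$$L=2\pi\sum_n|n|\varphi^*(n)<\infty,\qquad\text{where }\varphi^*(n)=\sup_{|t|\le1/2}|\varphi_g(n+t)|.$$

Let $N$ be even and $w=w^N$. Define $\psi_m(k)=\cos(\pi(k-mN/2)/N)$ for $|k-mN/2|<N/2$, and $\psi_m(k)=0$ otherwise. Each $\psi_m$ is supported in an interval $I_m$ of $N$ integers, and

$$\sum_m\psi_m(k)^2=1,\qquad\sum_m|\psi_m(k)-\psi_m(j)|^2\le\frac{4\pi^2|k-j|^2}{N^2}.$$

Write $X^m=(x_k^m)$ for $X_{3I_m}$, and $\omega^m$ for its weight. Since $x_k^m=x_k$ on $I_m$, we have

$$\Phi_g^{X^m}(\psi_mc)=\psi_m\Phi_g^Xc+r^m,\qquad r_k^m=\sum_j\varphi_g(x_k^m-j)\bigl(\psi_m(j)-\psi_m(k)\bigr)c_j.$$

The inequalities of Minkowski and Young give $\sum_m\|r^m\|^2\le(L/N)^2\|c\|^2$. By Lemma 3(i) and (ii),

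$$\Bigl(\sum_m\|r^m\|_{\omega^m}^2\Bigr)^{1/2}\lesssim LN^{\varepsilon-1}\|c\|\lesssim LN^{2\varepsilon-1}\|c\|_w.$$

Apply Lemma 4 to $X^m$ and $\psi_mc$, use $\omega^m\asymp w$ on $I_m$, and sum the squares over $m$. The result is

$$\beta\|c\|_w\lesssim\|\Phi_g^Xc\|_w+LN^{2\varepsilon-1}\|c\|_w.$$

Since $2\varepsilon<1$, the last term can be absorbed. Thus

$$\beta\|c\|_{w^N}\lesssim\|\Phi_g^Xc\|_{w^N}\qquad\text{for all even }N\ge N_0(L,\beta,\varepsilon).\tag{9}$$

The smoothness of $g$ affects $N_0$, but not the implied constant.

*Step 2: measures without atoms.* Let $\delta>0$. Restrict $g_0$ to a large compact subinterval of $(-\pi,\pi)$, and $g_1$ to a large compact interval. This changes them arbitrarily little in total variation. Then convolve both with a narrow, smooth, compactly supported probability density.

Since there are no atoms, the functions $\widehat\varphi$ of the restricted measures are uniformly continuous. The convolution therefore changes them arbitrarily little in the supremum norm. By Lemma 1(i) and (ii), we obtain $\tilde g=\tilde g_0+\tilde g_1$ as in Step 1, with

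$$\|\tilde g_i\|\le\|g_i\|,\qquad\tilde\beta\ge\beta/2,\qquad\|\Phi_{g-\tilde g}^X\|\le\delta.$$

Fix $p>1$, depending only on $\varepsilon$, with $p\varepsilon<1/2$. For $w=w^N$, the power $w^p$ is the truncated weight of the perturbation $(k+p\varepsilon_k)$. Hence $[w^p]\lesssim1$ by Lemma 3.

Put $T=\Phi_{g-\tilde g}^X$. The three lines theorem for $z\mapsto w^{pz/2}Tw^{-pz/2}$ (Stein–Weiss interpolation) and Lemma 1(i) give

$$\|T\|_w\le\|T\|^{1-1/p}\|T\|_{w^p}^{1/p}\lesssim\delta^{1-1/p}(\|g_0\|+\|g_1\|)^{1/p}.$$

This bound is independent of $N$. We can thus first choose $\delta$ so small that $T$ can be absorbed in (9) for $\tilde g$, and then choose $N$. It follows that $\beta\|c\|_w\lesssim\|\Phi_g^Xc\|_w$. By Lemma 3(i),

$$\beta N^{-2\varepsilon}\|c\|\lesssim\|\Phi_g^Xc\|.\tag{10}$$

*Step 3: invertibility.* The operators belonging to $(k+\lambda\varepsilon_k)$, $0\le\lambda\le1$, all satisfy (10). They form a norm continuous family by Lemma 1(iii), and the operator at $\lambda=0$ is the identity. By (C), $\Phi_g^X$ is invertible. The uniform Riesz bounds follow from (10) and Lemma 1(i).

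If $g_1=0$, then (4) holds for every $\varepsilon<1/2$, which gives the last statement. ∎

*Proof of Corollary 1.* By the Riesz basis assumption, the continuous periodic function $m=\sum_n\widehat\phi(\cdot+2\pi n)$ is strictly positive. Hence $\widehat\varphi=\widehat\phi/m$ defines another generator for $V$. On $[-\pi,\pi]$, the function

$$\nu\mapsto\widehat\varphi(\nu-\pi)=\frac{\widehat\phi(\nu-\pi)}{\widehat\phi(\nu-\pi)+\widehat\phi(\nu+\pi)}$$

is continuous and nondecreasing from $0$ to $1$. It is therefore the distribution function of a probability measure $g$ without atoms on $[-\pi,\pi]$. Since $\widehat\varphi(\xi)+\widehat\varphi(\xi-2\pi)=1$ on $[0,2\pi]$, we have $\varphi=\varphi_g$. Theorem 1 applies. ∎

### 3.2. Exponentially damped generators

Condition (4) requires an interval of length $2\pi$ to carry more than half of the total variation of $g$. For widely spread $g$ it gives no bound, although (3) may still give one. The following class has no such restriction.

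**Theorem 2.** *Let $b>0$, and let $\mu$ be a positive measure on $[b,\infty)$ such that*

$$K(x)=\operatorname{sgn}(x)\int e^{-s|x|}\,d\mu(s)$$

*is finite for $x\ne0$ and $xK(x)\to1$ as $x\to0$. Define $\varphi(x)=\pi^{-1}\sin(\pi x)K(x)$ and $\varphi(0)=1$. Then $\varphi$ satisfies (1), and the space $V$ that it generates has $\varepsilon_*(V)=1/2$.*

We will divide by an alternating function and take differences, which leads to a diagonally dominant matrix. Alternating vectors play a similar role for totally positive matrices in [5, 7], but our generators change sign.

Put $\sigma(x)=\sum_jK(x-j)$. This function is odd and $1$-periodic, and

$$\sigma(t)=\int\frac{e^{-st}-e^{-s(1-t)}}{1-e^{-s}}\,d\mu(s),\qquad0<t<1,$$

has the sign of $\frac12-t$. The function $\varphi$ is continuous and $O(e^{-b|x|})$. Hence

$$E(x)=\sum_j(-1)^j\varphi(x-j)=\pi^{-1}\sin(\pi x)\sigma(x)$$

is continuous, satisfies $E(0)=1$ and $E(x+1)=-E(x)$, and is positive on $(-\frac12,\frac12)$.

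For $0<t<1$ and $\tau=\frac12-t$, summing geometric series gives

$$W_\tau(z):=\sum_mK(m+t)z^m=\int_0^\infty\frac{y^\tau}{y-z}\,d\lambda(y),\qquad e^{-b}<|z|<e^b.\tag{11}$$

Here $\lambda$ is obtained by extending $\mu$ evenly to $\mathbb R$, multiplying by $e^{s/2}$ and substituting $y=e^s$. Note that $W_\tau(1)=\sigma(t)$.

Write $W=W_0$. By (11), $\operatorname{Im}W(z)$ has the sign of $\operatorname{Im}z$, and both $W(-1)$ and $W'(1)$ are positive. Thus the only zero of $W$ on the unit circle is a simple zero at $1$.

Expand $1/W(z)=\sum_jv_jz^j$ in a thin annulus just outside the unit circle, and put $\gamma=1/W'(1)>0$. Then $v_j\to\gamma$ as $j\to-\infty$ and $v_j\to0$ as $j\to+\infty$, both exponentially fast. Define

$$R(x)=\frac1{E(x)}\sum_j(-1)^jv_j\varphi(x-j),\qquad x\notin\mathbb Z+\tfrac12.$$

**Lemma 5.** *If $|x_k-k|<1/2$ for all $k$, then $R(x_k)\le R(x_{k+1})$ for every $k\ne0$.*

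*Proof.* Since $K$ is odd, $W(1/z)=-zW(z)$. Just inside the unit circle, the Laurent coefficients of $1/W$ are $v_j-\gamma$. Comparing coefficients gives $v_j+v_{1-j}=\gamma$, and hence $R(1-x)=\gamma-R(x)$. By this symmetry and the continuity of $R$ at the integers, it suffices to prove that

$$R(x)\le R(x')\qquad\text{if }\tfrac12<x<x',\quad x'>1,\quad x,x'\notin\tfrac12\mathbb Z.\tag{12}$$

For $t\ne\frac12$, the value $R(m+t)$ is the $m$th Laurent coefficient of $W_\tau/(\sigma(t)W)$ just outside the unit circle. This description also defines $R$ when $\mu$ is a nonzero measure with finite support.

Choose finitely supported measures on $[b,\infty)$ whose Laplace transforms converge to that of $\mu$ on $(0,\infty)$. The corresponding functions $W_\tau$ converge locally uniformly in the annulus of (11). By Hurwitz's theorem, $z=1$ is eventually the only zero of the approximating $W$ in a fixed neighbourhood of the unit circle. The Laurent coefficients therefore converge, and it is enough to prove (12) for finitely supported $\mu$.

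In that case $W_\tau$ is rational. The zeros $\zeta$ of $W$ are simple and positive, since they interlace with its poles, and $W'(\zeta)>0$. Consequently

$$\frac{W_\tau(z)}{W(z)}=C_\tau+\sum_\zeta\frac{W_\tau(\zeta)}{W'(\zeta)(z-\zeta)},\qquad C_\tau=\frac{\int y^\tau d\lambda}{\int d\lambda}>0.$$

For $m\ge0$, we obtain

$$R(m+t)=\delta_{m,0}\frac{C_\tau}{\sigma(t)}-\sum_{\zeta>1}\frac{\zeta^{-m}\rho_\zeta(\tau)}{\zeta W'(\zeta)},\qquad\rho_\zeta(\tau)=\frac{W_\tau(\zeta)}{W_\tau(1)}.\tag{13}$$

At every zero $\zeta$ of $W$, including $\zeta=1$,

$$W_\tau(\zeta)=\int\frac{y^\tau-\zeta^\tau}{y-\zeta}\,d\lambda(y)=\frac{\sin\pi\tau}{\pi}\int_0^\infty\frac{r^\tau W(-r)}{r+\zeta}\,dr.$$

The second equality uses the standard integral

$$\int_0^\infty\frac{r^\tau\,dr}{(r+y)(r+\zeta)}=\frac{\pi}{\sin\pi\tau}\,\frac{y^\tau-\zeta^\tau}{y-\zeta}.$$

Thus $\rho_\zeta(\tau)$ is the mean of $(r+1)/(r+\zeta)$ under the probability density proportional to $r^\tau W(-r)/(r+1)$.

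For $\zeta>1$, the function $(r+1)/(r+\zeta)$ increases from $1/\zeta$ to $1$. Hence $1/\zeta<\rho_\zeta<1$. Moreover $\rho_\zeta'\ge0$, because this derivative is the covariance of that function with the increasing function $\log r$.

It follows that $\zeta^{-m}\rho_\zeta(\frac12-t)$ is a nonincreasing function of $m+t$. The first term in (13) is negative for $\frac12<m+t<1$ and vanishes for $m+t>1$. This proves (12). ∎

*Proof of Theorem 2.* We have

$$\sum_n|\widehat\varphi(\xi+2\pi n)|^2=\int_0^1\Bigl|\sum_m\varphi(t+m)e^{-im\xi}\Bigr|^2dt.$$

The inner sum is continuous in $(t,\xi)$ and equals $1$ at $t=0$. Together with the exponential decay of $\varphi$, this gives (1).

Let $X$ be an $\varepsilon$-perturbation with $\varepsilon<1/2$, and put $\Psi_{kj}=(-1)^j\varphi(x_k-j)/E(x_k)$. This matrix differs from $\Phi^X$ by bounded invertible diagonal factors. It decays exponentially away from the diagonal, and its row sums are $1$.

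Let $(Du)_k=u_k-u_{k+1}$. The rows of $D\Psi$ sum to zero, so summation by parts gives

$$D\Psi=TD\quad\text{on }l_\infty,\qquad T_{ki}=\sum_{j\le i}(D\Psi)_{kj},$$

and $T$ also decays exponentially. Let $\Gamma$ be convolution with $Dv$. Its symbol $(1-z^{-1})/W(z)$ is analytic and has no zeros near the unit circle. Hence $\Gamma$ is invertible on every $l_p$.

Column $i$ of $T\Gamma$ is $D\Psi(v_{\cdot-i})$, so

$$(T\Gamma)_{ki}=R(x_k-i)-R(x_{k+1}-i).$$

By Lemma 5, the off-diagonal entries are nonpositive. Each column sums to $\gamma$, because $R(x_k-i)$ tends to $\gamma$ as $k\to-\infty$ and to $0$ as $k\to+\infty$. The bounded operator $T\Gamma$ is thus diagonally dominant by columns, with margin $\gamma$, and so it is invertible on $l_1$.

By (B), $T\Gamma$ and hence $T$ are invertible on $l_\infty$. If $u$ is bounded and $\Psi u=0$, then $TDu=0$. So $u$ is constant, and $u=\Psi u=0$. We have shown that $\Phi^X$ is injective on $l_\infty$ for every $\varepsilon$-perturbation.

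We finish with Beurling's weak limit argument, as used in [10]. Suppose that these operators have no common lower bound on $l_\infty$. After integer shifts, there are $\varepsilon$-perturbations $X^n$ and sequences $c^n$ with

$$\|c^n\|_\infty=1,\qquad|c_0^n|\ge\tfrac12,\qquad\|\Phi^{X^n}c^n\|_\infty\to0.$$

Along a subsequence, $X^n\to X$ and $c^n\to c$ coordinatewise. Dominated convergence gives $\Phi^Xc=0$ with $c\ne0$, a contradiction.

Since $\varphi$ is continuous and decays exponentially, $\Phi^X$ depends norm continuously on $(\varepsilon_k)$ as an operator on $l_\infty$. It is therefore invertible on $l_\infty$ by (C), and on $l_2$ by (B). ∎

## 4. Examples

We first return to the families in Sections 4.2–4.4 of [9]. We then apply (4) with $g_1\ne0$ and examine the assumptions of Theorem 1.

### 4.1. Meyer scaling functions and raised cosine pulses

For a Meyer scaling function [16], $\widehat\phi$ is smooth, even, nonnegative and supported in $[-4\pi/3,4\pi/3]$, and $\widehat\phi(\xi)^2+\widehat\phi(2\pi-\xi)^2=1$ on $[0,2\pi]$. In the usual constructions $\widehat\phi$ is also nonincreasing on $[0,\infty)$. For all of these, Corollary 1 gives $\varepsilon_*=1/2$. The same holds for the raised cosine and root raised cosine pulses with any roll-off factor in $(0,1]$.

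For densities $g\ge0$ supported in $(-M,M)$, the bounds in [9, Section 4.2] depend on $M$ and on the variation of the density. For $M\le\pi$, Theorem 1 replaces all of them by $1/2$, even if that variation is infinite.

### 4.2. $\varphi(x)=\operatorname{sinc}(x)\operatorname{sinc}(ax/\pi)$ with $0<a\le\pi$

Here $g$ is the uniform distribution on $[-a,a]$, so $\varepsilon_*=1/2$. For comparison, $\|\mathrm A\|=(\pi-a)/(2\pi)$ by [9, Section 4.4]. Thus (3) forces $(\pi-a)\varepsilon<1$, even before the term $B(\varepsilon)$ is counted.

As $a\to0$, the generator tends to $\operatorname{sinc}$, whose jitter constant is $1/4$. The constant is therefore discontinuous at the Shannon space. This is possible because the Riesz bounds in Theorem 1 depend on $g$.

### 4.3. $\varphi(x)=\operatorname{sinc}(x)a^{|x|}$ with $0<a<1$

Take $b=-\ln a$, and let $\mu$ be Lebesgue measure on $[b,\infty)$. Then $K(x)=a^{|x|}/x$, and Theorem 2 gives $\varepsilon_*=1/2$ for every $a$. The bounds in [9, Section 4.3] approach this value as $a\to0$. For $a$ near $1$ they are much smaller, since (3) forces $2\varepsilon\arcsin a<1$.

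### 4.4. Probability densities with tails

Let $g$ be a probability density with mass $\eta<1/2$ outside $[-\pi,\pi]$. Taking $g_0$ to be the restriction of $g$ to this interval, we get

$$\varepsilon_*(V_g)\ge\frac1\pi\arcsin(1-2\eta)=\frac12-\frac2\pi\arcsin\sqrt\eta.$$

For $\varphi(x)=\operatorname{sinc}(x)e^{-x^2/2}$ we have $\eta<0.0017$, so $\varepsilon_*>0.473$. For any fixed probability density $g$, the jitter constants of the dilations $a^{-1}g(\cdot/a)$ tend to $1/2$ as $a\to0$. We do not claim that (4) is optimal when $0<\|g_1\|<\|g_0\|$.

### 4.5. Spaces with smaller jitter constant

By (B), if $\varphi$ is a Schwartz function, then a nonzero bounded solution of $\Phi^Xc=0$ rules out invertibility on $l_2$. We use this in the second and third examples.

1. *Atoms.* For the Dirac measure, $\varepsilon_*=1/4$ [13, 15].

2. *Changes of sign.* Choose a Meyer scaling function with $\widehat\phi(3\pi/4)=0$ and $\widehat\phi(5\pi/4)=1$. The normalization in the proof of Corollary 1 gives a generator $\varphi_g$, where $g$ is smooth, real and supported in $[-\pi/3,\pi/3]$. By Poisson summation, $f(x)=\sin\bigl(\frac{5\pi}4(x-\frac3{10})\bigr)$ satisfies $f=\sum_jf(j)\varphi_g(\cdot-j)$. This function vanishes on the $4$-periodic perturbation with $(\varepsilon_0,\dots,\varepsilon_3)=(0.3,\,0.1,\,-0.1,\,-0.3)$. Hence $\varepsilon_*\le3/10$.

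3. *Longer support.* Let $\pi<M<3\pi$, and let $g$ be a smooth even probability density supported in $\{\pi<|\nu|<M\}$. Poisson summation gives $\sum_j\varphi_g(x-j)=\cos2\pi x$. Hence $\varepsilon_*\le1/4$, however close $M$ is to $\pi$.

4. *Equal masses.* Let $\|g_0\|=1/2$, and let $g_1$ be the translate of $g_0$ by $2\pi n$, where $n$ is a positive integer. Then $\varphi_g$ contains the factor $1+e^{2\pi inx}$, so $\varepsilon_*\le1/(2n)$. No positive bound can therefore hold for all $g$ with $\|g_1\|=\|g_0\|$.
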